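# Data Splitting under the Multi-Action Shapley Value: A Proof by Cutting a Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Qi and Zhu (2024) on collaborative federated learning. Under the multi-action Shapley value, an agent strictly gains by dividing its data between two identities when the value of data is strictly concave, and is indifferent when that value is linear.

Specifically, we place each identity's samples in a queue and read the payment formula as an expectation over a random arrival order. Splitting an identity cuts its queue in two, which can only move the samples of the other identities to later positions. By concavity these identities lose, and since the total payment is fixed, the splitting agent collects their loss.

The argument is finite and self-contained. It uses one application of inclusion–exclusion and one comparison of orders, and it does not require the value function to be increasing.

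## 1. Introduction

Federated learning lets organizations train a common model while their data stay where they are. A platform that runs such a collaboration has to divide the resulting surplus, and the Shapley value is a natural rule for doing so. The platform, however, sees accounts and not their owners, so a participant may spread one dataset over several accounts.

Qi and Zhu (2024) study this behavior in their multi-action collaborative federated learning (MCFL) framework. Their main theorem (Theorem 4.4) says that splitting pays whenever data have strictly diminishing returns. It underlies their conclusions about equilibrium participation and training cost. The payment rule is an alternating sum over a grid of participation profiles, and a split changes the dimension of that grid, so a direct comparison is laborious. We ask two questions. *(1) What does the alternating sum count? (2) Who pays for the gain from a split?* The answers together prove the theorem.

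### 1.1. Main Contributions and Outline

Our contribution is a simpler proof. The original, which is the only earlier proof we know of, expands the payments to the two new identities and compares them with the old payment. It uses seven lemmas, involving binomial recurrences, telescoping multiple sums, Beta integrals, a sign-change argument, and stochastic dominance proved by induction.

We need one lemma, which identifies the coefficients of the payment rule as probabilities. We then compare the payments of the identities that do *not* split, because for them the inequality holds separately in every arrival order. The entire proof is in Appendix A.1 and relies on no cited result. It also shows that every other contributing identity strictly loses.

Section 2 reviews related work and Section 3 sets up the model. Section 4 states the theorem and its consequence for equilibrium. Section 5 works through a small example, Section 6 gives two extensions, and Section 7 concludes.

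## 2. Literature Review

Our argument draws on two streams of cooperative game theory and applies them to a question from a third.

**Multi-Choice Games and Random Orders.** Shapley (1953) interprets his value as an expected marginal contribution in a random order. Hsiao and Raghavan (1993) extend the value to players with several activity levels, and the MCFL rule is their value with linear weights. Derks and Peters (1993) apply Shapley's formula after replacing each coalition by an admissible subcoalition. This yields a multi-choice value, studied further by Klijn et al. (1999), in which a level counts only when all lower levels are present. The same restriction arises from the conjunctive permission structures of Gilles et al. (1992) when the hierarchy consists of disjoint chains. Our queues are this construction, and Lemma A.1 says in substance that it reproduces the Hsiao–Raghavan value with linear weights. We claim no novelty for the representation, but we prove it directly from the formula that Qi and Zhu use.

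**Merging and Splitting.** Haller (1994), Segal (2003), and Knudsen and Østerdal (2012) examine when players gain by combining or separating their resources. Segal's work is the closest in method. We take from it the idea of evaluating a contract, under a random-order value, through its effect on the marginal contributions of outsiders. For full collusion he obtains a condition on third differences. Joining two queues is closer to his *exclusion* contract, since the front part can hold back the rear part but cannot bring it in. This explains why concavity, a condition on second differences, is enough here.

**False Identities in Data Valuation.** Lee et al. (2025) study manipulation of group valuations by splitting. Burnat and Davidson (2026) show that the ordinary Shapley value over reported identities is not false-name-proof, and propose a remedy based on clustering. These papers concern other payment rules. The theorem proved here belongs to Qi and Zhu (2024). Their proof also has a probabilistic step, a stochastic dominance argument that follows the algebraic reduction. We use probability from the start and so avoid the reduction.

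## 3. The MCFL Framework

We recall the part of the model that the theorem needs.

### 3.1. Agent

A finite set $\mathcal A$ of identities participates. Identity $i$ submits a set $S_i$ of $m_i$ samples, and these sets are disjoint. We write $\mathbf m=(m_i)_{i\in\mathcal A}$ for the profile, $|\cdot|$ for the sum of the coordinates of a vector, and $n=|\mathbf m|$. Vectors are compared coordinatewise.

A *split* of identity $k$ replaces it by identities $k_1$ and $k_2$ with $t_1\ge1$ and $t_2\ge1$ samples, where $t_1+t_2=m_k$. We denote the resulting profile by $\mathbf m'$.

### 3.2. Platform

The platform assigns a value $v(s)\in\mathbb R$ to any collection of $s\ge 0$ samples. Let

$$\Delta(s)=v(s)-v(s-1),\qquad s\ge1 .$$

If $v$ is strictly concave, then $\Delta$ is strictly decreasing. If $v$ is linear, then $\Delta$ is constant. The theorem uses no other property of $v$.

## 4. The Mechanism and Participation Equilibrium

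We first define the payment rule and then state the effect of a split.

### 4.1. The Payment Rule

**Definition 4.1 (MCFL Shapley Value).** For an integer vector $\mathbf 0\le\boldsymbol\tau\le\mathbf m$, let $M_i(\boldsymbol\tau)=\{h\ne i:\tau_h<m_h\}$. Identity $i$ is paid

$$
\psi_i(\mathbf m)=\sum_{j=1}^{m_i}\ \sum_{\substack{\mathbf 0\le\boldsymbol\tau\le\mathbf m\\ \tau_i=j}}
\left[\sum_{T\subseteq M_i(\boldsymbol\tau)}(-1)^{|T|}\frac{j}{|\boldsymbol\tau|+|T|}\right]\Delta(|\boldsymbol\tau|). \tag{1}
$$

This is the rule $\psi^{SV}$ of Qi and Zhu (2024, Definition 4.4). Their displayed definition prints the submitted profile in the summand where the summation variable is meant. Formula (1) is the form used in their proof (Appendix D.4), where the sets $T$ are grouped by size. They also let the splitting agent contribute only part of its data. This case is covered by taking $m_k$ to be the amount contributed, since $\mathbf m$ is arbitrary below.

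### 4.2. The Gain from Data Splitting

**Theorem 4.1 (Profitability of Data Splitting).** *For every profile $\mathbf m$ and every split of an identity $k$:*

*(i) If $v$ is strictly concave and $n>m_k$, then*
$$\psi_k(\mathbf m)<\psi_{k_1}(\mathbf m')+\psi_{k_2}(\mathbf m').$$
*Moreover, $\psi_i(\mathbf m')<\psi_i(\mathbf m)$ for every $i\ne k$ with $m_i\ge1$.*

*(ii) If $v$ is linear, or if $n=m_k$, then*
$$\psi_k(\mathbf m)=\psi_{k_1}(\mathbf m')+\psi_{k_2}(\mathbf m').$$

The condition $n>m_k$ says that someone else has data. It is tacit in the original statement and explicit in the original proof (Lemma D.6). Part (ii) shows that it cannot be omitted.

The proof idea is as follows. Samples arrive in random order, but each must wait for those ahead of it in its owner's queue. The $s$-th sample to be released earns $\Delta(s)$, and (1) turns out to be the expected earnings of identity $i$. Cutting a queue lets its rear part overtake samples of other identities, which are then left with smaller increments. Appendix A.1 gives the details.

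Because each outsider loses, the theorem also applies to the *combined* payment of an agent that already runs several identities. This gives the equilibrium of Qi and Zhu (2024, Corollary 4.4.1).

**Corollary 4.1.1.** *Let $v$ be strictly increasing and strictly concave, and let there be at least two agents, each holding a finite nonempty set of samples. Each agent chooses a subset of its samples and partitions it among identities, which are paid by (1) at the submitted profile. In the unique pure Nash equilibrium, every agent submits all its samples, one per identity.*

## 5. An Example

Let identity $k$ hold the queue $(a,b)$ and let identity $i$ hold one sample $z$. Before the split, $b$ must wait for $a$. After the split it need not. The table gives the position of $z$ in the release order.

| Arrival order | $abz$ | $baz$ | $azb$ | $bza$ | $zab$ | $zba$ |
|---|---|---|---|---|---|---|
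| Before the split | 3 | 3 | 2 | **1** | 1 | 1 |
| After the split | 3 | 3 | 2 | **2** | 1 | 1 |

The first row gives $\psi_i(\mathbf m)=\frac12\Delta(1)+\frac16\Delta(2)+\frac13\Delta(3)$, in agreement with (1). Only the order $bza$ is affected, so $i$ loses, and $k$ gains, exactly $\frac16[\Delta(1)-\Delta(2)]$. The same three-sample pattern gives strictness in the general proof.

## 6. Extensions

### 6.1. Increasing Returns

Formula (1) is linear in $v$. Applying Theorem 4.1 to $-v$ shows that, when $v$ is strictly convex and $n>m_k$, every split strictly lowers the combined payment for $k$'s samples.

### 6.2. Samples of Unequal Value

Suppose the value of a set of samples is a submodular set function $V$, and fix an order on each $S_i$. Let $S(\boldsymbol\tau)$ consist of the first $\tau_h$ samples of each identity $h$. In (1), replace $\Delta(|\boldsymbol\tau|)$ by $V(S(\boldsymbol\tau))-V(S(\boldsymbol\tau-\mathbf e_i))$, where $\mathbf e_i$ is the $i$-th unit vector.

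The proof of Lemma A.1 now shows that a sample $z$ earns its expected marginal contribution to the set $B(z)$ of samples released ahead of it. These contributions telescope to a fixed total. For an outsider's sample, cutting a queue can only enlarge $B(z)$, by (5), so its contribution cannot increase. Cutting a queue is therefore weakly profitable for every submodular $V$.

## 7. Conclusions

The MCFL Shapley value pays agents as if the samples under one identity had to wait for each other. Under diminishing returns waiting is costly, and a second identity shortens the wait at the expense of everyone else. A natural next question is which nonlinear weights in the Hsiao–Raghavan family preserve this incentive.

## Appendix A. Proofs for Section 4

### A.1. Proof of Theorem 4.1

**Additional Notation.** Arrange each $S_i$ in a fixed queue, and let the $n$ samples *arrive* one at a time in uniformly random order. A sample is *released* as soon as it and all samples ahead of it in its queue have arrived. Samples released at the same moment belong to one queue, and we list them in queue order. Let $B(z)$ be the set of samples ahead of $z$ in the resulting release order, and let $r(z)=|B(z)|+1$ be the position of $z$.

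**Lemma A.1.** *For every identity $i$,*

$$\psi_i(\mathbf m)=\mathbb E\sum_{z\in S_i}\Delta(r(z)). \tag{2}$$

*Proof of Lemma A.1.* Let $z$ be the $j$-th sample in queue $i$. Let $N_h$ count the samples of queue $h$ in $B(z)\cup\{z\}$, so that $N_i=j$ and $|\mathbf N|=r(z)$.

Take $\mathbf 0\le\boldsymbol\tau\le\mathbf m$ with $\tau_i=j$, and mark the first $\tau_h$ samples of every queue $h$. Sample $z$ is released when the last marked sample of queue $i$ arrives, and $\mathbf N\ge\boldsymbol\tau$ says that all other marked samples have arrived by then. Thus $\mathbf N\ge\boldsymbol\tau$ exactly when the last of the $|\boldsymbol\tau|$ marked samples to arrive is one of the $j$ in queue $i$. Hence

$$\mathbb P(\mathbf N\ge\boldsymbol\tau)=\frac{j}{|\boldsymbol\tau|}.$$

The event $\{\mathbf N=\boldsymbol\tau\}$ is obtained from $\{\mathbf N\ge\boldsymbol\tau\}$ by removing the events $\{\mathbf N\ge\boldsymbol\tau+\mathbf e_h\}$ for $h\in M_i(\boldsymbol\tau)$, where $\mathbf e_h$ is the $h$-th unit vector. By inclusion–exclusion,

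$$
\mathbb P(\mathbf N=\boldsymbol\tau)
=\sum_{T\subseteq M_i(\boldsymbol\tau)}(-1)^{|T|}\,\mathbb P\Big(\mathbf N\ge\boldsymbol\tau+\sum_{h\in T}\mathbf e_h\Big)
=\sum_{T\subseteq M_i(\boldsymbol\tau)}(-1)^{|T|}\frac{j}{|\boldsymbol\tau|+|T|}.
$$

This is the bracket in (1). The $j$-th term of (1) is therefore $\mathbb E\,\Delta(|\mathbf N|)=\mathbb E\,\Delta(r(z))$, and summing over $j$ gives (2). ∎

*Proof of Theorem 4.1.* Cut queue $k$ after its first $t_1$ samples, giving the front part to $k_1$ and the rear part to $k_2$. Use the same arrival order before and after the cut, and let primes denote quantities after it.

Each position $1,\dots,n$ is occupied exactly once. So by (2) the total payment under either profile is

$$\Delta(1)+\dots+\Delta(n)=v(n)-v(0). \tag{3}$$

The gain of $k$ thus equals the loss of the others:

$$
\psi_{k_1}(\mathbf m')+\psi_{k_2}(\mathbf m')-\psi_k(\mathbf m)
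=\sum_{i\in\mathcal A\setminus\{k\}}\big[\psi_i(\mathbf m)-\psi_i(\mathbf m')\big]
=\sum_{i\in\mathcal A\setminus\{k\}}\mathbb E\sum_{z\in S_i}\big[\Delta(r(z))-\Delta(r'(z))\big]. \tag{4}
$$

The right side vanishes if $\Delta$ is constant or $n=m_k$. This proves (ii).

For (i), fix $i\ne k$ with $m_i\ge1$, and let $z\in S_i$. The cut delays the release of no sample, and it changes neither the release times nor the order within queue $i$. Every sample released ahead of $z$ therefore stays ahead of it:

$$B(z)\subseteq B'(z). \tag{5}$$

So $r(z)\le r'(z)$. Since $\Delta$ is decreasing, every term $\Delta(r(z))-\Delta(r'(z))$ in (4) is nonnegative.

Now let $a$, $b$, $z$ be the first samples in the queues of $k_1$, $k_2$, $i$, respectively. With probability $1/6$ they arrive in the relative order $b,z,a$. In that case $b$ is released ahead of $z$ after the cut, but behind $z$ before the cut, when it has to wait for $a$. The inclusion (5) is then strict, and so $\Delta(r(z))>\Delta(r'(z))$.

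Hence $\psi_i(\mathbf m)>\psi_i(\mathbf m')$. Since $n>m_k$, at least one such $i$ exists, and (4) is positive. ∎

### A.2. Proof of Corollary 4.1.1

By (3), an agent receives $v(n)-v(0)$ minus the payments to its rivals' identities. We exhibit two profitable deviations.

First, suppose the agent withholds a sample, and let it submit that sample under a new identity. Insert the new sample at a uniformly random place in the arrival order. The old samples are released in the same relative order, so their positions cannot decrease. By (2), no rival's payment rises. The total rises by $\Delta(n+1)>0$, so the agent strictly gains.

Second, suppose some rival submits data and the agent has an identity with at least two samples. Splitting that identity leaves the total unchanged and, by Theorem 4.1(i), strictly lowers the rivals' payments. Again the agent strictly gains.

In any pure equilibrium, the first deviation forces all samples to be submitted, and the second then forces one sample per identity. Conversely, at that profile each agent has a best response, because it has finitely many strategies. The two deviations exclude every strategy except its current one, so the profile is an equilibrium. ∎
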